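\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsto}{R^{\mathrm{sto}}}
\newcommand{\Rkn}{R^{\mathrm{known}}}
\newcommand{\Radv}{R^{\mathrm{adv}}}
\allowdisplaybreaks

\title{Stochastic Bandits Are Strictly Easier than Adversarial Bandits:\\ Minimax Regret with Many Arms and Unknown Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the leading constant of the minimax regret in bandit problems with $K$ arms, $T$ rounds, and rewards in $[0,1]$. Under full information, i.i.d.\ rewards are asymptotically as hard as arbitrary ones. Whether this remains true under bandit feedback has been open, since the stochastic and adversarial minimax regrets were only known to lie between $0.25\sqrt{KT}$ and $\sqrt{2KT}$. We show that it is false. As $K\to\infty$ and $T/K\to\infty$, the stochastic minimax regret lies between $0.453\sqrt{KT}$ and $0.495\sqrt{KT}$, while an oblivious adversary can force $0.5\sqrt{KT}$. When the optimal mean is known, we obtain the exact stochastic constant, $0.4512\ldots$. Hence the usual instances with one good arm are not least favorable even among stochastic instances. The stochastic bounds extend to unequal variances, and our strategy does not need to know them. The exact stochastic constant for an unknown optimal mean remains undetermined; our bounds on it differ by less than ten percent.
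\end{abstract}

\section{Introduction}
We consider a bandit problem with $K$ arms and a known horizon $T$. In round $t$, a possibly randomized \emph{strategy} $\pi$ pulls an arm $A_t\in[K]$ and observes only the reward $X_t\in[0,1]$ of that arm. In a \emph{stochastic model} $\nu$, the rewards of arm $a$ are i.i.d.\ with mean $\mu_a$ and variance $\Var_a$. With $\mu^*=\max_a\mu_a$, the regret is
\[
R_T(\pi,\nu)=T\mu^*-\E\sum_{t=1}^T X_t .
\]
For $\sigma=(\sigma_1,\dots,\sigma_K)$, let $\mathcal M(\sigma)$ be the set of stochastic models with $\Var_a\le\sigma_a^2$ for every $a$, and put $V=\sum_a\sigma_a^2$. The stochastic minimax regret is
\[
\Rsto=\inf_\pi\sup_{\nu\in\mathcal M(\sigma)}R_T(\pi,\nu).
\]
We write $\Rkn$ for the same quantity when the strategy is told $\mu^*$, as in \citet{BPR13}. The choice $\sigma_a\equiv1/2$ imposes no restriction and gives the classical problem, with $V=K/4$.

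An \emph{oblivious adversary} instead fixes a table $(x_{a,t})\in[0,1]^{K\times T}$ in advance. The corresponding minimax regret is
\[
\Radv=\inf_\pi\sup_{x}\Big\{\max_a\sum_t x_{a,t}-\E\sum_t x_{A_t,t}\Big\}.
\]

When all rewards are observed, the adversarial minimax regret is asymptotic to $\sqrt{(T/2)\log K}$ as $T$ and then $K$ tend to infinity, and a table of fair coins attains it \citep{CFHHSW97}. Under bandit feedback, the standard adversarial lower bound is also proved with i.i.d.\ rewards \citep{ACFS02}, and both $\Rsto$ and $\Radv$ have order $\sqrt{KT}$ \citep{AB09}. This raises the question of whether i.i.d.\ rewards are again asymptotically least favorable, that is, whether $\Rsto/\Radv\to1$. The best published bounds that we know of are a factor of more than five apart (Table~\ref{tab}), and they do not decide it.

We answer this question in the negative. Throughout, limits are taken as
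\begin{equation}\label{eq:regime}
K\to\infty,\qquad T/K\to\infty,\qquad \sigma\in[\underline\sigma,1/2]^K\ \text{ for a fixed }\underline\sigma>0 .
\end{equation}
Let $\rho=1.2564\ldots$ be the positive root of $e^\rho=1+2\rho$, and define
\[
c_\star=\sqrt{2/\rho}\,(1-e^{-\rho})=0.9025\ldots
\]

\begin{theorem}\label{thm:main}
In the regime \eqref{eq:regime}, the following hold.
\begin{enumerate}
\item[(i)] $\Rkn=(c_\star+o(1))\sqrt{VT}$.
\item[(ii)] $(0.906-o(1))\sqrt{VT}\le\Rsto\le(0.99+o(1))\sqrt{VT}$.
\item[(iii)] $\Radv\ge(1-o(1))\sqrt{KT/4}$.
\end{enumerate}
The upper bounds are attained without knowledge of $\sigma$. In particular, $\limsup\Rsto/\Radv\le0.99$ in the classical problem.
\end{theorem}

\begin{table}[t]
\caption{Asymptotic bounds on the minimax regret divided by $\sqrt{KT}$, for rewards in $[0,1]$.}
\label{tab}
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
 & Setting & Lower bound & Upper bound\\ \hline
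\citet{ACFS02,Bubeck10} & both & $0.25$ & --\\ \hline
\citet{AB09,GHMS22} & stochastic & -- & $17$\\ \hline
\citet{LS19} & both & -- & $\sqrt2$\\ \hline
This paper & stochastic, $\mu^*$ known & $0.4512\ldots$ & $0.4512\ldots$\\ \hline
This paper & stochastic & $0.453$ & $0.495$\\ \hline
This paper & oblivious adversary & $0.5$ & --\\ \hline
\end{tabular}
\end{table}

The relevant gaps have order $\sqrt{V/T}$ and tend to zero. In this small-gap regime, the cost of testing an arm is proportional to its variance. Our \emph{variance-weighted auction} (VWA) strategy gives each arm a credit proportional to an estimate of its variance. It pulls the arm whose average reward, credit included, is largest, and it commits once one arm keeps winning. The credits bound the cost of exploration on every sample path. A martingale inequality with a sharp exponent bounds the probability of overlooking the best arm.

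Theorem~\ref{thm:main} settles the comparison between the two settings and the problem with known $\mu^*$. It does not determine the constant of $\Rsto$, and we do not claim that (iii) is tight.

\textbf{Organization.} Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:strategy} defines the VWA strategy, and Section~\ref{sec:upper} analyzes it. Section~\ref{sec:related} covers related work and open questions. The appendices contain the deferred proofs.

\section{Lower bounds}\label{sec:lower}
All three lower bounds use the same reward distributions. Put
\[
\Delta=\sqrt{V/T},\qquad w_a=\sigma_a^2/V,\qquad \bar w=\max_aw_a .
\]
In the regime \eqref{eq:regime}, $\Delta\to0$ and $\bar w\to0$. The reward of arm $a$ is $1/2+\sigma_a\xi$, where the signs $\xi\in\{-1,1\}$ are independent across arms and rounds. We say that the arm has \emph{height} $d$ if $\E\xi=d\Delta/\sigma_a$. Its mean is then $1/2+d\Delta$, and its variance is at most $\sigma_a^2$.

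Let $d_1,\dots,d_T\ge0$ be deterministic heights bounded by a fixed constant, and let $\xi_s$ be the sign observed in round $s$. The log-likelihood ratio for arm $a$ having these heights rather than height zero is
\[
L_{a,t}=\sum_{s\le t}\ind[A_s=a]\log(1+d_s\Delta\xi_s/\sigma_a).
\]
Under the weights $w$, every arm yields the same amount of information per pull. In this section, $o(1)$ terms are uniform over strategies and over $t\le T$.

\begin{lemma}\label{lem:info}
Suppose that the arms in a fixed set $\mathcal A$ have height zero. Let $w'_a=(1+o(1))w_a$ be deterministic, uniformly in $a\in\mathcal A$. Then
\[
\sum_{a\in\mathcal A}w'_aL_{a,t}=-\frac1{2T}\sum_{s\le t}d_s^2\,\ind[A_s\in\mathcal A]+\zeta,\qquad \E|\zeta|=o(1).
\]
\end{lemma}

\begin{lemma}\label{lem:search}
Draw an arm $I$ from $w$, give it the heights $(d_s)$, and give all other arms height zero. Fix $m$. Let $\mathcal S$ be a set of at most $m$ arms determined by the first $t$ rounds and the internal randomness of the strategy. Then
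\[
\Pbb(I\notin\mathcal S)\ge\exp\Big(-\frac1{2T}\sum_{s\le t}d_s^2\Big)-o(1).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prp:one}
We have $\Rkn\ge(c_\star-o(1))\sqrt{VT}$ and $\Radv\ge(1-o(1))\sqrt{KT/4}$.
\end{proposition}
\begin{proof}
Let $d_s=d(s/T)$ for a continuous function $d\ge0$. Apply Lemma~\ref{lem:search} with $\mathcal S=\{A_{t+1}\}$ and sum over the rounds. The expected regret relative to arm $I$, divided by $\Delta T=\sqrt{VT}$, is at least
\[
\int_0^1d(x)\exp\Big(-\frac12\int_0^xd(y)^2\,\mathrm dy\Big)\mathrm dx-o(1).
\]
For $d\equiv\sqrt{2\rho}$, the integral equals $c_\star$. These models are stochastic and share the same $\mu^*$, which gives the first claim.

Now take $\sigma_a\equiv1/2$ and $d(x)=(1+\eta-x)^{-1/2}$ with $\eta>0$. The integrand is the constant $(1+\eta)^{-1/2}$. The random reward table does not depend on the strategy, and the best arm in hindsight earns at least as much as arm $I$. Hence some deterministic table forces this regret. Letting $\eta\to0$ gives the second claim.
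\end{proof}

A strategy that nearly attains $c_\star$ on these instances must stop exploring soon after it finds a good arm. If $\mu^*$ is unknown, several good arms can then conceal a better one. Appendix~\ref{app:lower} turns this observation into the following bound.

\begin{proposition}\label{prp:many}
We have $\Rsto\ge(0.906-o(1))\sqrt{VT}$.
\end{proposition}

\section{Proposed strategy: the VWA strategy}\label{sec:strategy}
The strategy consists of a sampling rule and a commitment rule. It has one integer parameter $J\ge4$, and we write $\eps=1/J$. We describe a short pilot followed by $T$ further rounds, with $T$ rounded up to a multiple of $2J$. Stopping at the true horizon can only decrease the regret.

\subsection{Sampling rule with estimated variances}
In the pilot, we pull each arm $2n_0$ times, where $n_0=\lceil(T/K)^{1/4}\rceil$. From the rewards $Y_{a,1},\dots,Y_{a,2n_0}$, we compute
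\begin{equation}\label{eq:pilot}
v_a=2\eps+\frac1{2n_0}\sum_{i=1}^{n_0}(Y_{a,2i-1}-Y_{a,2i})^2,\qquad \hat V=\sum_av_a,\qquad u=\sqrt{\hat V/T}.
\end{equation}
Then $\E v_a=\Var_a+2\eps$ and $2\eps\le v_a\le1$.

The remaining rounds are divided into \emph{stages}. A stage of length $\ell$ lasts $\ell T$ rounds and has budget $b=\beta\ell$, for a constant $\beta$ specified below. At the start of a stage, we discard the observations of earlier stages and give arm $a$ the \emph{credit} $\kappa_a=bv_a/u$. Let $S_{a,n}$ be the sum of the first $n$ rewards of arm $a$ in the stage. After $n$ pulls, its \emph{bid} is
\begin{equation}\label{eq:bid}
B_a(n)=\frac{S_{a,n}+\kappa_a}{n},\qquad B_a(0)=\infty .
\end{equation}
In each round, we select an arm with the largest bid.

\subsection{Commitment rule}
Let $\bar n=\lceil T/\sqrt K\rceil$. An arm is \emph{nominated} if it is selected when it already has at least $\bar n$ pulls in the current stage. If the nomination is accepted, we pull that arm in all remaining rounds. Otherwise, the stage continues. We use two versions.
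\begin{description}
\item[VWA ($\mu^*$ unknown).] Set $\beta=0.8$. Stage $0$ has length $1/2$, and stages $1,\dots,J$ have length $1/(2J)$. Every nomination is accepted.
\item[VWA$^*$ ($\mu^*$ known).] Set $\beta=\sqrt{\rho/2}$. There are $2J$ stages of length $1/(2J)$. A nomination is accepted if the bid is at least $\mu^*-\eps u$.
\end{description}

\begin{algorithm}[t]
\caption{VWA strategy}
\begin{algorithmic}
\STATE Run the pilot and compute $(v_a)$ and $u$ by \eqref{eq:pilot}.
\FOR{each stage, of length $\ell$}
\STATE Reset all counts and reward sums, and set $\kappa_a=\beta\ell v_a/u$.
\FOR{$\ell T$ rounds}
\STATE Select an arm with the largest bid \eqref{eq:bid}.
\STATE If it is nominated and accepted, pull it until the end. Otherwise, pull it once.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[The two stage lengths]
Short stages release credit gradually, so little is spent after the best arm has been found. The long first stage of VWA gives every arm a substantial credit before any commitment. It protects against the instances behind Proposition~\ref{prp:many}.
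\end{remark}

\section{Upper bound of the VWA strategy}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Fix $J\ge4$. As $K\to\infty$ and $T/K\to\infty$, uniformly over all stochastic models with rewards in $[0,1]$,
\[
R_T\le(c+6\eps)\sqrt{T\Big(\sum_a\Var_a+2\eps K\Big)}+o(\sqrt{KT}),
\]
where $c=0.99$ for VWA and $c=c_\star$ for VWA$^*$.
\end{theorem}
Since $V\ge\underline\sigma^2K$, letting $J$ grow slowly gives the upper bounds of Theorem~\ref{thm:main}. Propositions~\ref{prp:one} and~\ref{prp:many} give the lower bounds. The rest of this section proves Theorem~\ref{thm:upper}.

\subsection{Behavior of a single stage}
Order the arms so that $\mu_1\ge\mu_2\ge\cdots$. Fix an integer $H$, which will depend only on $J$. The pilot costs at most $2n_0K=o(\sqrt{KT})$. By Hoeffding's inequality, the condition
\begin{equation}\label{eq:goodpilot}
v_a\ge\Var_a+\eps\qquad\text{for all }a\le H+1
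\end{equation}
fails with probability at most $(H+1)e^{-8n_0\eps^2}=o(\sqrt{K/T})$. Such failures contribute $o(\sqrt{KT})$ to the regret.

From now on, we condition on a pilot satisfying \eqref{eq:goodpilot}. All $o(1)$ terms are uniform over such pilots and over models. Because $2\eps K\le\hat V\le K$, we have $u\to0$, $\hat V\to\infty$, and $\min_a\kappa_a\to\infty$. We draw in advance an infinite i.i.d.\ reward sequence for each arm and each stage.

The \emph{depth} of a number $\lambda$ is $(\mu_1-\lambda)/u$. Let $\delta_a$ be the depth of $\mu_a$. The first two lemmas explain the form of the bid.

\begin{lemma}\label{lem:account}
Suppose that a stage with budget $b$ makes $\tau T$ pulls and that all selected bids have depth at most $y\ge0$. Then the sum of $\mu_1-X_t$ over these pulls is at most $uT(b+\tau y)+K$.
\end{lemma}

\begin{lemma}\label{lem:ruin}
In a stage with budget $b$, for $a\le H+1$ and $0\le y\le\eps/u$,
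\[
\Pbb\Big(\inf_nB_a(n)<\mu_a-yu\Big)\le e^{-2by}.
\]
\end{lemma}

By Lemma~\ref{lem:ruin}, the variable $\min\{\eps/u,\ \sup_n(\mu_1-B_1(n))/u\}$ is stochastically dominated by an exponential variable of rate $2b$. Quantile coupling gives, in each stage, an exponential variable $Z$ of rate $2b$ that bounds it from above. These variables are independent across stages and independent of the rewards of all other arms. Let $\mathcal Z$ be the event that $Z<\eps/u$ in every stage. Then $\Pbb(\mathcal Z^c)=o(u)$. On $\mathcal Z$, every bid of arm $1$, and hence every selected bid, has depth at most $Z$.

Next, we describe the other arms. For $y<\delta_{H+1}$, define
\[
\phi(y)=\sum_{a>H}\frac{v_a/\hat V}{\delta_a-y}.
\]
This function increases from $0$ to $\infty$, so there is a unique $g<\delta_{H+1}$ with $\phi(g)=1/\beta$. The Cauchy--Schwarz inequality gives $\phi^2\le\phi'$, that is, $(1/\phi)'\le-1$. Therefore
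\begin{equation}\label{eq:phi}
\frac1{\phi(y)}\ge\beta+g-y\quad(y\le g),\qquad \frac1{\phi(y)}\le\beta+g-y\quad(g\le y<\delta_{H+1}).
\end{equation}
Put $G=\max\{g-\eps,0\}$. This number is the same in all stages. Within a stage, define
\[
N_a(y)=\inf\{n\ge1:B_a(n)<\mu_1-yu\},\qquad D(y)=\frac1T\sum_{a>H}N_a(y).
\]

\begin{lemma}\label{lem:time}
Uniformly over $0\le y\le\delta_{H+1}-\eps/2$, we have $\E|D(y)-b\phi(y)|\le o(1)\,(1+b\phi(y))$.
\end{lemma}

Finally, the depth at which a rival of arm $1$ can be nominated is
\[
x=\max\Big\{0,\ \min_{a\ne1}\max_{1\le n\le\bar n}\frac{\mu_1-B_a(n)}u\Big\},\qquad\text{and we put}\quad x'=\min\{x,G\}.
\]
It is independent of $Z$. Let $\Gamma$ be the supremum of $|B_a(n)-\mu_a|$ over all stages, all arms, and all $n\ge\bar n$.

\begin{lemma}\label{lem:stage}
We have $\E\Gamma^2=o(u^2)$. Moreover, there is an event $\mathcal E\subseteq\{\Gamma\le\eps u\}$ with $\Pbb(\mathcal E^c)\le2Je^{-\beta\eps^2H}+o(1)$ such that, on $\mathcal E\cap\mathcal Z$, every stage that is run has the following properties.
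\begin{enumerate}
\item[(a)] Every selected bid has depth at most $\min\{Z,x'\}+3\eps$.
\item[(b)] If $\min\{Z,x\}<G$, some arm is nominated.
\item[(c)] If $Z<x'$, arm $1$ is nominated after at most $TD(Z)+H\bar n$ pulls, and no other arm is nominated.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:account}--\ref{lem:stage} are proved in Appendix~\ref{app:stage}. They reduce an arbitrary model to two functions of one variable, which we bound in Appendix~\ref{app:num}.

\begin{lemma}\label{lem:num}
For $z\ge0$, let $U(z)=\int_0^z\frac{(z-s)e^s}{0.64+s}\,\mathrm ds$ and
\begin{align*}
\Psi_1(z)&=0.4+e^{-z}\big[0.4\,U(z)+1.25z\big],\\
\Psi_2(z)&=0.4+e^{-z}\big[0.4\,U(z)+0.625z+(0.625+0.4/z)(1-e^{-z})\big],
\end{align*}
extended continuously at $0$. Then $\Psi_1(z)\le0.99$ and $\Psi_2(z)\le0.99$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
Define $\mathcal L$ by letting $uT\mathcal L$ be the sum of $\mu_1-X_t$ over the rounds between the pilot and the commitment, plus the gap of the accepted arm times the number of remaining rounds. The regret after the pilot is $uT\,\E\mathcal L$. We show that
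\begin{equation}\label{eq:goal}
\E\mathcal L\le c+6\eps+o(1).
\end{equation}
The theorem then follows by averaging $uT=\sqrt{\hat VT}$ over the pilot with Jensen's inequality.

\paragraph{Step 1: exceptional events.}
We always have $\mathcal L\le1/u$, so $\mathcal Z^c$ contributes $o(1)$. The mean of an accepted arm is at least its bid minus $\Gamma$. Hence, on $\mathcal Z$, Lemma~\ref{lem:account} gives
\[
\mathcal L\le\beta+\sum_jZ_j+\Gamma/u+o(1),
\]
where $j$ indexes the stages. The $L^2$ norm of the right-hand side is eventually bounded by a constant depending only on $J$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:stage}, we can choose $H$ so that $\mathcal Z\cap\mathcal E^c$ contributes at most $\eps+o(1)$.

It therefore suffices to construct a random variable $C\ge0$ with $\E C\le c+\eps$ such that
\begin{equation}\label{eq:C}
\mathcal L\le C+4\eps+\zeta\quad\text{on }\mathcal E\cap\mathcal Z,\qquad\text{where }\E|\zeta|=o(1).
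\end{equation}
Below, $\ell=1/(2J)$ and $b=\beta\ell\le\eps/2$ are the length and the budget of a short stage.

\paragraph{Step 2: known optimal mean.}
Let $C$ be the sum of $b+\ell\min\{Z_j,x_j'\}$ over the stages up to and including the first one with $Z_j<x_j'$, or over all stages if there is none. On $\mathcal E$, arm $1$ is accepted whenever it is nominated, and every accepted arm has gap at most $2\eps u$. Thus Lemmas~\ref{lem:account} and~\ref{lem:stage} give \eqref{eq:C}.

The pairs $(Z_j,x_j')$ are i.i.d. Let $p=\Pbb(Z<x')=\E[1-e^{-2bx'}]$, so that $\E\min\{Z,x'\}=p/(2b)$. Define $r\ge0$ by $(1-p)^{2J}=e^{-r}$. Using $2Jb=\beta$ and $2\beta^2=\rho$,
\[
\E C=\Big(b+\frac p{2\beta}\Big)\sum_{i=0}^{2J-1}(1-p)^i\le b+\frac1{2\beta}\Big(1+\frac\rho r\Big)(1-e^{-r}).
\]
The derivative of the last term in $r$ has the sign of $r+\rho-\rho(e^r-1)/r$. This function is concave and vanishes at $0$ and at $\rho$. The last term is therefore largest at $r=\rho$, where it equals $c_\star$. This proves \eqref{eq:goal} for VWA$^*$.

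\paragraph{Step 3: unknown optimal mean.}
Now $\beta=0.8$, stage $0$ has budget $b_0=0.4$, and $b_j=b$ for $j\ge1$. Let $m_j=(J-j)\ell$ be the total length of the stages after stage $j$. Let $k$ be the first stage $j$ in which $\min\{Z_j,x_j\}<G$ or the strategy commits, with $k=J$ if there is none. The event $\{k\ge j\}$ is determined by the stages before $j$. Define
\[
C=\sum_{j=0}^k\big(b_j+\tau_j\min\{Z_j,x_j'\}\big)+m_kx_k'\,\ind[Z_k\ge x_k'],
\]
where $\tau_j=\ell$ for $j\ge1$, and
\[
\tau_0=\frac{0.4}{0.8+G-Z_0}\ \text{ if }Z_0<x_0',\qquad \tau_0=\frac12\ \text{ otherwise}.
\]

We verify \eqref{eq:C}. By Lemma~\ref{lem:stage}(b), $k$ is the last stage that is run. Lemmas~\ref{lem:account} and~\ref{lem:stage}(a) bound the cost of all rounds before the commitment. If $Z_k<x_k'$, the strategy commits to arm $1$ and incurs no further cost. Otherwise, any accepted arm has gap at most $(x_k'+4\eps)u$.

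It remains to justify $\tau_0$ when $Z_0<x_0'$. By Lemma~\ref{lem:stage}(c), stage $0$ then uses a fraction at most $D(Z_0)+H\bar n/T$ of the horizon, and \eqref{eq:phi} gives $b_0\phi(Z_0)\le\tau_0$. The resulting error is at most
\[
Z_0\big(|D(Z_0)-b_0\phi(Z_0)|+H\bar n/T\big)\ind[Z_0<G].
\]
Its expectation is $o(1)$ by Lemma~\ref{lem:time}, because $Z_0$ is independent of $D$. This proves \eqref{eq:C}.

\paragraph{Step 4: the short stages.}
Put $q=e^{-2bG}$ and $z=0.8G$, so that $q^J=e^{-z}$. Also put
\[
\alpha=b+\ell\,\E\min\{Z_1,G\}=b+0.625(1-q).
\]
For $1\le j\le J$, consider the conditional expectation, given the earlier stages and on $\{k\ge j\}$, of the terms of $C$ with index at least $j$, including the final term. Let $E_j$ be the maximum of its essential supremum and $b+m_{j-1}G$. Put $E_{J+1}=b$.

If $x_j<G$, then $k=j$, and these terms total at most $b+m_{j-1}G$. If $x_j\ge G$, stage $j$ contributes $\alpha$ in expectation. A further contribution arises only when $Z_j\ge G$, which has probability $q$, and its conditional mean is at most $E_{j+1}$ whether or not $k=j$. Hence
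\[
E_j\le\max\{b+m_{j-1}G,\ \alpha+qE_{j+1}\}.
\]
Unrolling the recursion gives $E_1\le b+\max_{0\le i\le J}f(i)$, where $f(i)=\alpha\sum_{h=0}^{i-1}q^h+q^im_iG$. We have
\[
f(i+1)-f(i)=q^i\big[\alpha-q\ell G-(1-q)m_iG\big],
\]
and the bracket is nondecreasing in $i$. Thus $f$ is largest at $i=0$ or at $i=J$. Since $b\sum_{h<J}q^h\le b+0.4(1-e^{-z})/z$, we obtain
\begin{equation}\label{eq:E1}
E_1\le\eps+\max\big\{0.625z,\ (0.625+0.4/z)(1-e^{-z})\big\}.
\end{equation}

\paragraph{Step 5: the first stage.}
Condition on $x_0$ and put $z'=0.8x_0'$. Since $G\ge x_0'$ and $Z_0$ has rate $0.8$,
\[
\E\big[\tau_0Z_0\ind[Z_0<x_0']\,\big|\,x_0\big]\le\int_0^{x_0'}0.8e^{-0.8y}\frac{0.4y}{0.8+x_0'-y}\,\mathrm dy=0.4e^{-z'}U(z').
\]
If $x_0<G$, then $k=0$, and
\[
\E[C\mid x_0]\le0.4+0.4e^{-z'}U(z')+e^{-z'}x_0'=\Psi_1(z').
\]
If $x_0\ge G$, then $z'=z$, and \eqref{eq:E1} gives
\[
\E[C\mid x_0]\le0.4+0.4e^{-z}U(z)+e^{-z}(G/2+E_1)\le\max\{\Psi_1(z),\Psi_2(z)\}+\eps .
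\]
By Lemma~\ref{lem:num}, $\E C\le0.99+\eps$. This proves \eqref{eq:goal} for VWA. \qed

\section{Discussion and related work}\label{sec:related}
\subsection{Constants in the minimax regret}
The study of the stochastic minimax constant began with two arms \citep{Vogel60,Bather83}. For a fixed number of arms, \citet{KW24} and \citet{Adusumilli21} study diffusion limits under gaps of order $T^{-1/2}$. For general $K$, \citet{ACFS02} prove a lower bound with constant $1/20$, and their argument gives $1/4$ asymptotically \citep{Bubeck10}. \citet{AB09} remove the logarithmic factor from the upper bound in both settings. The constant $\sqrt2$ is due to \citet{LS19}, and \citet{ZL19} attain it efficiently up to lower-order terms. Recent work on several optimal arms \citep{Ji26} concerns rates rather than constants.

Sharp constants with many arms are known for other criteria. Examples are PAC identification of a good arm, with a lower bound for elimination algorithms \citep{HKS20}, and Bayesian regret with infinitely many arms \citep{BP13}.

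\subsection{Origins of the techniques}
The instances with one good arm come from \citet{ACFS02}. Searching among many processes by one-sided sequential tests is classical \citep{Zigangirov66,LPXG11,CK14}. Indices that add a decaying bonus to the sample mean appear in \citet{Bather81}, and \eqref{eq:bid} can also be read as a greedy rule with optimistic initial values. \citet{LFH25} analyze greedy selection among many alternatives through the running minimum of the best alternative and the boundary-crossing times of the others. Our variables $Z$ and $N_a$ follow this decomposition.

Sampling according to variances goes back to \citet{Neyman34}. \citet{Kato22} use estimated variances for two-armed best-arm identification under a small gap. For cumulative regret, \citet{AMS09} and \citet{BCL18} give variance-dependent bounds that carry logarithmic factors. Theorem~\ref{thm:upper} has no such factor in the regime \eqref{eq:regime}.

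\subsection{Remaining questions}
We have not shown that $\Rsto/\sqrt{VT}$ converges. Parts (i) and (ii) of Theorem~\ref{thm:main} do show that an asymptotically least favorable prior must leave $\mu^*$ uncertain. Our results are asymptotic, so they do not decide the comparison for a small fixed $K$, and we make no claim about the practical performance of VWA. The strategy also uses the horizon.

\section{Conclusion}
With many arms, the minimax regret of stochastic bandits is smaller than that of oblivious adversarial bandits by a constant factor. We found the exact stochastic constant when the optimal mean is known. When it is unknown, we showed that the constant is strictly larger and located it to within ten percent. The upper bounds adapt to unknown and unequal variances.

\appendix

\section{Preliminaries}\label{app:prelim}
Let $S_n$ be the sum of $n$ i.i.d.\ copies of a variable $X\in[0,1]$ with mean $\mu$. We use the following standard facts.
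\begin{description}
\item[Ville's inequality.] A nonnegative supermartingale that starts at $1$ ever reaches $M$ with probability at most $1/M$.
\item[Bennett's bound.] For $\theta\ge0$, $\log\E e^{\theta(\mu-X)}\le\Var(X)(e^\theta-1-\theta)$.
\item[Maximal Hoeffding inequality.] $\Pbb(\sup_{n\ge m}|S_n/n-\mu|>t)\le2e^{-2mt^2}$. This is Ville's inequality applied to $\exp(\pm4t(S_n-n\mu)-2t^2n)$.
\item[Wald's identities.] If $N$ is a stopping time with $\E N<\infty$, then $\E[S_N-N\mu]=0$ and $\E(S_N-N\mu)^2=\Var(X)\,\E N$.
\end{description}

\section{Proofs of the lower bounds}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:info}]
For $\xi\in\{-1,1\}$, we have $\log(1+\theta\xi)=\frac12\log(1-\theta^2)+\xi\operatorname{artanh}\theta$. Take $\theta=d_s\Delta/\sigma_a$. Then $\theta=o(1)$ and $w_a\theta^2=d_s^2/T$ for every $a$. After multiplication by $w_a'$, the first term equals $-(1+o(1))d_s^2/(2T)$. The second terms, over the rounds with $A_s\in\mathcal A$, are martingale differences. Their total variance is at most $(1+o(1))\bar w\max_sd_s^2=o(1)$.
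\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $\E_0$ denote expectation when all heights are zero, and let $M=\bar w^{-1/2}$. A change of measure and Jensen's inequality give
\begin{align*}
\Pbb(I\notin\mathcal S)=\E_0\sum_{a\notin\mathcal S}w_ae^{L_{a,t}}
&\ge\E_0\sum_aw_a\min\{e^{L_{a,t}},M\}-m\bar wM\\
&\ge\exp\Big(\E_0\sum_aw_a\min\{L_{a,t},\log M\}\Big)-m\bar wM .
\end{align*}
We have $\min\{L,\log M\}\ge L-e^L/M$ and $\E_0e^{L_{a,t}}=1$. Both $1/M$ and $m\bar wM$ tend to zero, so Lemma~\ref{lem:info} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:many}]
Suppose that, along a sequence satisfying \eqref{eq:regime}, some strategies have regret at most $c\sqrt{VT}$ on all of $\mathcal M(\sigma)$. We show that $c\ge0.906$.

\emph{One good arm.} Draw $I$ from $w$, give it height $1.6$, and give the other arms height zero. Let $Q$ be the fraction of rounds in which $I$ is not pulled. Then
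\begin{equation}\label{eq:Q1}
1.6\,\E Q\le c .
\end{equation}
Fix $y\in[0,1)$ and $0<\eta<1-y$. Apply Lemma~\ref{lem:search} at time $t=\lceil(y+\eta)T\rceil$ to the set of arms pulled at least $\eta T$ times so far. This set has at most $1/\eta$ elements, and $Q>y$ if $I$ is outside it. Letting $\eta\to0$ gives
\begin{equation}\label{eq:Q2}
\liminf\Pbb(Q>y)\ge e^{-1.28y}.
\end{equation}

\emph{Ten good arms and a better one.} Draw $I_0,I_1,\dots,I_{10}$ independently from $w$, conditioned on being distinct. Give $I_0$ height $4.4$, give $I_1,\dots,I_{10}$ height $1.6$, and give the other arms height zero. Since $\bar w\to0$, uniformly over $a\ne a'$ and $j\ne1$,
\[
\Pbb(I_1=a)=(1+o(1))w_a,\qquad \Pbb(I_j=a'\mid I_1=a)=(1+o(1))w_{a'} .
\]
Each pull of one of $I_1,\dots,I_{10}$ costs $2.8\Delta$. By exchangeability, $c$ is at least $28$ times the expected fraction of rounds spent on $I_1$.

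Condition on $I_1=a$, and change measure to the model in which $a$ is the only good arm. Average the likelihood ratio over the other ten indices. By Jensen's inequality and Lemma~\ref{lem:info} with $\mathcal A=[K]\setminus\{a\}$, this average is at least
\[
\exp\Big(-\frac{9\cdot1.6^2+4.4^2}2\,Q+\zeta\Big)=e^{-21.2Q+\zeta},\qquad\E|\zeta|=o(1).
\]
Let $h(y)=(1-y)e^{-21.2y}$. Using $e^\zeta\ge1-|\zeta|$ and $0\le h\le1$ on $[0,1]$, we obtain
\begin{equation}\label{eq:Q3}
28\,\E h(Q)\le c+o(1),
\end{equation}
where $Q$ has the same law as in \eqref{eq:Q1}.

\emph{Combining the constraints.} Pass to a subsequence along which $Q$ converges in law, and denote the limit again by $Q$. It satisfies \eqref{eq:Q1}--\eqref{eq:Q3} without error terms. Let $Y$ be exponential with rate $1.28$, and put
\[
Q_0=\min\{1,\max\{0.06,Y\}\},\qquad\gamma(y)=\Pbb(Q>y)-\Pbb(Q_0>y).
\]
Then $\gamma\le0$ on $[0,0.06)$, and $\gamma\ge0$ on $[0.06,1)$ by \eqref{eq:Q2}. Since $h'<0$ and $|h'|$ is decreasing,
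\[
\E h(Q)-\E h(Q_0)=-\int_0^1|h'|\gamma\ge-|h'(0.06)|\int_0^1\gamma=|h'(0.06)|\,(\E Q_0-\E Q).
\]
Hence $\E Q\ge\E Q_0$ or $\E h(Q)\ge\E h(Q_0)$. Direct integration gives
\begin{align*}
1.6\,\E Q_0&=0.096+1.25\,(e^{-0.0768}-e^{-1.28})>0.906,\\
28\,\E h(Q_0)&\ge28e^{-1.272}\Big[0.94(1-e^{-0.0768})+1.28e^{-0.0768}\Big(\frac{0.94}{22.48}-\frac1{22.48^2}\Big)\Big]>0.915 .
\end{align*}
In either case, $c\ge0.906$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:account}--\ref{lem:stage}}\label{app:stage}
\begin{proof}[Proof of Lemma~\ref{lem:account}]
Let $\lambda=\mu_1-yu\le1$. If arm $a$ is pulled $n\ge1$ times, its last selected bid is at least $\lambda$. Hence
\[
S_{a,n}\ge S_{a,n-1}\ge(n-1)\lambda-\kappa_a\ge n\lambda-\kappa_a-1 .
\]
Sum over the pulled arms and use $\sum_a\kappa_a=b\hat V/u=buT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ruin}]
Let $\theta=2yu/v_a$. Since $yu\le\eps$ and $v_a\ge2\eps$, we have $\theta\le1$, and thus $e^\theta-1-\theta\le\frac{\theta^2}2(1+\theta/2)$. Also, $\Var_a\theta/2\le yu\le\eps$. Bennett's bound and \eqref{eq:goodpilot} give, for a reward $X$ of arm $a$,
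\[
\log\E e^{\theta(\mu_a-X)}\le\frac{\theta^2}2(\Var_a+\eps)\le\frac{\theta^2v_a}2=\theta yu .
\]
So $\exp\{\theta(n(\mu_a-yu)-S_{a,n})\}$ is a supermartingale. If $B_a(n)<\mu_a-yu$, its value at time $n$ is at least $e^{\theta\kappa_a}=e^{2by}$. Ville's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Let $\lambda=\mu_1-yu\le1$ and $a>H$. The walk $n\lambda-S_{a,n}$ has bounded increments, each at most $1$, and drift $(\delta_a-y)u\ge\eps u/2$. The time $N_a=N_a(y)$ at which it first exceeds $\kappa_a$ therefore has finite mean. The overshoot $\omega_a$ lies in $(0,1]$. With $M_a=S_{a,N_a}-N_a\mu_a$, we have
\[
N_a(\delta_a-y)u=\kappa_a+\omega_a+M_a .
\]
Since $\kappa_a/(uT)=bv_a/\hat V$, it follows that
\[
D(y)-b\phi(y)=\sum_{a>H}\frac{\omega_a}{(\delta_a-y)uT}+\sum_{a>H}\frac{M_a}{(\delta_a-y)uT}.
\]
The first sum lies between $0$ and $b\phi(y)/\min_a\kappa_a$. By Wald's identities and independence across arms, the second sum has mean zero and variance at most
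\[
\sum_{a>H}\frac{\E N_a/4}{(\eps uT/2)^2}=\frac{\E D(y)}{\eps^2\hat V}.
\]
Thus $\E D(y)=(1+o(1))b\phi(y)$, and the claim follows from $\hat V\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
For $n\ge\bar n$, we have $\kappa_a/n\le\sqrt K/(uT)=u\sqrt K/\hat V=o(u)$. The maximal Hoeffding inequality and a union bound over at most $2JK$ reward sequences give
\[
\E\Gamma^2=O\big(\log(JK)/\bar n\big)+o(u^2)=o(u^2).
\]

Let $\mathcal E$ be the event that $\Gamma\le\eps u$ and that every stage, with its length $\ell$, satisfies
\begin{align}
\sum_{a\ne1}N_a(G+3\eps)&>\ell T,\label{eq:slow}\\
TD(G)+H\bar n&<\ell T\qquad\text{if }G>0.\label{eq:fast}
\end{align}

We first bound the probability that \eqref{eq:slow} fails. Suppose that $\delta_{H+1}\le G+2\eps$. By Lemma~\ref{lem:ruin}, each of the arms $2,\dots,H+1$ has $N_a(G+3\eps)<\infty$ with probability at most $e^{-2b\eps}$, independently. Since $b\ge\beta\eps/2$, the failure probability is at most $e^{-\beta\eps^2H}$.

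Suppose instead that $\delta_{H+1}>G+2\eps$. Then $y=G+3\eps/2$ lies in $[g+\eps/2,\ \delta_{H+1}-\eps/2]$. By \eqref{eq:phi}, $b\phi(y)\ge\ell\beta/(\beta-\eps/2)$. Lemma~\ref{lem:time} and Markov's inequality give $\Pbb(D(y)\le\ell)=o(1)$. This suffices because each $N_a$ is nondecreasing.

If $G>0$, then $G=g-\eps$, and \eqref{eq:phi} gives $b\phi(G)\le\ell\beta/(\beta+\eps)$. Since $H\bar n=o(T)$, Lemma~\ref{lem:time} shows that \eqref{eq:fast} fails with probability $o(1)$. A union bound over the stages gives the stated bound on $\Pbb(\mathcal E^c)$.

We now work on $\mathcal E\cap\mathcal Z$ and use two consequences of selecting the largest bid.
\begin{enumerate}
\item While all selected bids have depth at most $y$, arm $a$ is never selected at count $N_a(y)$. So it has at most $N_a(y)$ pulls.
\item If a selected bid has depth greater than $y$, then so does every current bid. So every arm $a$ has at least $N_a(y)$ pulls.
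\end{enumerate}

(a) Selected bids have depth at most $Z$ on $\mathcal Z$. They have depth at most $G+3\eps$ by the second observation and \eqref{eq:slow}. Let $a$ attain the minimum in the definition of $x$. Its bids have depth at most $x$ up to count $\bar n$. At later counts, $B_a(n)\ge B_a(\bar n)-2\Gamma$, so the depth is at most $x+2\eps$. Selected bids obey the same bound. Together, the three bounds give (a).

(b) Let $y=\min\{Z,x\}<G$. Until the first nomination, all counts are at most $\bar n$, so all selected bids have depth at most $y$. By the first observation, the number of pulls so far is at most $TD(y)+H\bar n$. By \eqref{eq:fast}, this is less than $\ell T$. Hence the stage cannot end without a nomination.

(c) If $Z<x'$, then $N_a(Z)\le\bar n$ for every $a\ne1$, by the definition of $x$. By the first observation, no such arm is nominated. The argument for (b), with $y=Z$, shows that arm $1$ is nominated within the stated number of pulls.
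\end{proof}

\section{Proof of Lemma~\ref{lem:num}}\label{app:num}
Let $F_i(z)=e^z(0.99-\Psi_i(z))$. Explicitly,
\begin{align*}
F_1(z)&=0.59e^z-0.4\,U(z)-1.25z,\\
F_2(z)&=0.59e^z-0.4\,U(z)-0.625(z+1-e^{-z})-0.4\int_0^1e^{-sz}\,\mathrm ds .
\end{align*}
Since $U''(z)=e^z/(0.64+z)$, we have
\[
F_1''(z)=e^z\Big(0.59-\frac{0.4}{0.64+z}\Big),\qquad F_2''(z)\ge F_1''(z)+0.625e^{-z}-\frac{0.4}3 .
\]
On $[0.2,\infty)$, we have $F_1''\ge0.11e^z$, and therefore $F_2''\ge2\sqrt{0.11\cdot0.625}-0.134>0.3$. On $[0,0.2]$, we have $F_1''\ge-0.05$, and therefore $F_2''\ge-0.05+0.51-0.134>0.3$. On this interval, we also have $U\le0.04$, so $F_1\ge0.59-0.016-0.25>0$.

If $F''\ge m>0$ on an interval containing $z_0$, then $F\ge F(z_0)-F'(z_0)^2/(2m)$ on that interval. It thus suffices to evaluate each function and its derivative at one point. We use the identities
\begin{align*}
U(z)&=(0.64+z)U'(z)-(e^z-1),\\
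U'(z)&=e^{-0.64}\Big[\log\frac{0.64+z}{0.64}+\sum_{n\ge1}\frac{(0.64+z)^n-0.64^n}{n\cdot n!}\Big].
\end{align*}
To within $10^{-5}$, they give $U'(1.2)=1.84325$ and $U'(0.7)=1.02559$. Consequently,
\[
F_1(1.2)>0.030,\quad|F_1'(1.2)|<0.029,\qquad F_2(0.7)>0.004,\quad|F_2'(0.7)|<0.031 .
\]
Hence $F_1\ge0.030-0.029^2/0.22>0$ on $[0.2,\infty)$, and $F_2\ge0.004-0.031^2/0.6>0$ on $[0,\infty)$. \qed

\end{document}
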